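# The Speed of Language Learning With $k$ Negative Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baliga, Case and Jain studied Gold-style learning in which a text is supplemented by a small core of negative examples, possibly mixed with arbitrary further ones. They exhibited a class on which such a core speeds up learning. We determine the general relation between the size of the core and the speed. For every indexed family $L_1,L_2,\dots$ and every $k\ge1$, one machine identifies each $L_n$ from a core of at most $k$ negative examples, with fewer than $8k^2n^{1/k}$ mind changes and a characteristic sample of fewer than $8k^2n^{1/k}$ positive examples. Likewise, $k$ chosen negative examples and $m$ random positive ones yield a subset of $L_n$ that omits probability mass $O_k(n^{1/k}\log(2n)/m)$. The exponent $1/k$ is optimal for all three measures, already for the regular languages. For regular expressions of length $b$, cores of size $\Theta(b/\log b)$ are necessary and sufficient for polynomially many mind changes.

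## 1 Introduction

Gold [8] showed that the regular languages cannot be identified in the limit from positive examples, and Angluin [1] characterized the indexed families that can. With complete positive and negative information, every indexed family $L_1,L_2,\dots$ is identifiable. Majority voting then finds $L_n$ with $O(\log n)$ mind changes [3]. This paper concerns the learner who can count on only a few negative examples.

Our model is the *open negative information* of Baliga, Case and Jain [2], which grew out of work of Motoki [18] and Shinohara [20]. Each language has a core of at most $k$ non-members. The core is guaranteed to appear, but any other non-members may appear as well, and the learner is not told which are which.

McNeill [17] suggested that children who receive more correction acquire language faster. With this hypothesis in mind, [2, Theorem 51] gives one class that admits no constant bound on mind changes from text, but needs no mind changes given one negative example. Its authors describe the result as preliminary. It leaves open what a core achieves for an arbitrary family, and what each further example adds to the speed.

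In Section 3 we prove our main theorem: for every indexed family, cores of size $k$ permit identification of $L_n$ with $O(k^2n^{1/k})$ mind changes. The same bound holds for the number of well-chosen positive examples that settle the learner. No assumption is made beyond decidable membership. In particular one negative example suffices for identification, but our subject is the rate.

In Section 4 we obtain the same rate, up to a logarithm and a factor depending on $k$, for the number of *random* positive examples needed to cover most of a language without overgeneralizing.

In Section 5 we show that the exponent $1/k$ is optimal in all three senses. Thus each additional negative example gives a polynomial gain. The hierarchy in $k$ in [2] is witnessed by self-referential classes, whereas this hierarchy of speeds is witnessed by the regular languages. Section 6 restates the bounds in terms of grammar size, and Section 7 lists open problems.

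Several ingredients come from earlier work. For finite classes, trading one kind of mistake against the other by a biased vote is due to Helmbold, Littlestone and Long [11]. Having a teacher supply the evidence for a run of a learner follows Goldman and Mathias [9], and is related to locking sequences [4]. For $k=1$ our conjectures are intersections of the consistent languages in an initial part of the enumeration, a device used in language generation [7, 16]. The main new step is to overlap infinitely many biased votes so that the same $k$ negative examples serve all the votes in progress.

Other ways around Gold's theorem use more information or more interaction. These include counterexamples to the learner's conjectures [14], a stream of labeled examples [15], and a one-bit annotation on every positive example [6].

## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers, identified with $\{0,1\}^*$ when convenient. $\overline L$ is the complement of $L$, $\Delta$ is symmetric difference, and $\mathrm{card}(S)$ is the cardinality of $S$. $W_i$ is the language generated by grammar $i$ in an acceptable numbering. We put $L\oplus L'=\{2x\mid x\in L\}\cup\{2x+1\mid x\in L'\}$. The symbol $\log$ denotes the logarithm to base 2.

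An *indexed family* is a sequence $\mathcal L=(L_n)_{n\ge1}$ for which $x\in L_n$ is decidable uniformly in $x$ and $n$. Repetitions are allowed.

A *sample* is a pair $(P,S)$ of finite sets. It *fits* $L$ if $P\subseteq L$ and $S\subseteq\overline L$. We write $(P,S)\sqsubseteq(P',S')$ if $P\subseteq P'$ and $S\subseteq S'$.

### 2.2 Learning Machines

**Definition 1** A *text* for a set is an infinite sequence listing exactly its elements, with repetitions and pauses allowed. $T[t]$ is the initial segment of $T$ of length $t$. For a finite sequence $\sigma$, let
$$\mathrm{data}(\sigma)=(\{x\mid 2x\text{ occurs in }\sigma\},\ \{x\mid 2x+1\text{ occurs in }\sigma\}).$$
The sequence $\sigma$ *fits* $L$ if $\mathrm{data}(\sigma)$ does. A text fits $L$ if all its initial segments do.

**Definition 2** A *learning machine* for $\mathcal L$ is an algorithm $\mathbf M$ that outputs a grammar on every finite sequence fitting some member of $\mathcal L$.

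### 2.3 Open Negative Information and Measures of Speed

**Definition 3** [2] A finite set $S\subseteq\overline L$ is a *core* for $\mathbf M$ on $L$ if, whenever $S\subseteq L'\subseteq\overline L$, $\mathbf M$ converges to a grammar for $L$ on every text for $L\oplus L'$. $\mathbf M$ $\mathbf{NegO}^k\mathbf{TxtEx}$-*identifies* $L$ if it has a core of size at most $k$ on $L$.

**Definition 4**

(a) [5] A *mind change* of $\mathbf M$ on $T$ is a $t$ with $\mathbf M(T[t])\ne\mathbf M(T[t+1])$.

(b) [9, 12] A sample $(P,S)$ fitting $L$ is *characteristic* for $\mathbf M$ on $L$ if $W_{\mathbf M(\sigma)}=L$ for every $\sigma$ that fits $L$ and satisfies $(P,S)\sqsubseteq\mathrm{data}(\sigma)$.

(c) $\mathbf M$ is *consistent* if every $\sigma$ fitting a member of $\mathcal L$ also fits $W_{\mathbf M(\sigma)}$.

**Remark 5** The machines of [2, Section 5] are total, and may begin with uncounted outputs "?". A machine in our sense converts to one of these. On $\sigma$, spend $|\sigma|$ steps computing $\mathbf M$ on the successive initial segments of $\sigma$. Output the last result obtained, or "?" if there is none. This preserves all cores and mind change bounds.

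## 3 Identification with $k$ Negative Examples

### 3.1 Definitions

The following notion lets us fix a core in advance, although the learner's course depends on the order of the data.

**Definition 6** A *ladder* for $\mathcal L$ is a set of finite objects, called *rungs*. From a rung $q$ one can compute a sample $e(q)$, a *rank* $\rho(q)\in N$, and a decision procedure for a set $H_q$. We require the following.

(L1) Some rung has sample $(\emptyset,\emptyset)$.

(L2) If $(P,S)$ fits a member of $\mathcal L$, then only finitely many rungs satisfy $e(q)\sqsubseteq(P,S)$, and their list is computable from $(P,S)$.

(L3) Suppose $e(q)=(P,S)$ fits $L_n$ and $y\in H_q\Delta L_n$. Then there is a rung $q'$ with $\rho(q')>\rho(q)$ such that $e(q')\sqsubseteq(P\cup\{y\},S)$ if $y\in L_n$, and $e(q')\sqsubseteq(P,S\cup\{y\})$ if $y\notin L_n$.

A rung *fits* $L$ if its sample does.

Condition (L3) allows old examples to be dropped. The next two definitions govern when negative examples are dropped.

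**Definition 7** A *schedule* is a computable, nondecreasing, unbounded function $s:N\to N$ with $s(0)=0$ and $s(u)<u$ for $u\ge1$. For $u\ge1$ and $t\ge0$, put
$$k_u=u-s(u),\qquad \ell_u=\lceil 2^{u/k_u}\rceil,\qquad A_t=\{u\mid s(u)\le t<u\},\qquad G(t)=\sum_{t'<t}\ \sum_{u\in A_{t'}}\ell_u .$$

Each $A_t$ is finite, is computable from $t$, and contains $t+1$. Also
$$2^u\le \ell_u^{k_u}. \tag{1}$$
Each $u\ge1$ belongs to $A_t$ for exactly $k_u$ values of $t$, so
$$G(b)\le\sum_{u\ge1,\ s(u)<b}k_u\ell_u. \tag{2}$$

**Definition 8** A *window at time $t$* is a sequence of numbers $(x_j)_{s(t)<j\le t}$. For $s(u)\le t\le u$ it determines the set $X_u=\{x_j\mid s(u)<j\le t\}$. To *advance* the window by $y$, append $x_{t+1}=y$ and delete the entries with $j\le s(t+1)$. The result is a window at time $t+1$.

The numbers $u$ with $s(u)\le t+1\le u$ are of two kinds. If $u\in A_t$, advancing changes $X_u$ to $X_u\cup\{y\}$. Otherwise $s(u)=t+1$, the new $X_u$ is empty, and $k_u=u-t-1$.

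### 3.2 Results

**Lemma 9** *Suppose $\mathcal L$ has a ladder in which, for each $n$, the rungs fitting $L_n$ have a largest rank $\rho_n$. Then there is a consistent machine $\mathbf M$ such that the following hold for all $n$.*

*(a) $\mathbf M$ makes at most $\rho_n$ mind changes on every text fitting $L_n$.*

*(b) If a rung of rank $\rho_n$ fits $L_n$ and has sample $(P,S)$, then $(P,S)$ is characteristic and $S$ is a core for $\mathbf M$ on $L_n$.*

PROOF. On $\sigma$, the machine holds a rung $q$ of largest rank among those with $e(q)\sqsubseteq\mathrm{data}(\sigma)$. It keeps its previous rung whenever that rung still has largest rank. It outputs a grammar for $H_q$ that depends only on $q$. By (L1) and (L2) this is an algorithm.

Suppose $\sigma$ fits $L_n$. Then so does the rung held. Each mind change raises the rank, which proves (a). If $H_q$ misclassified an example in $\sigma$, then (L3) would give a higher rung whose sample is contained in $\mathrm{data}(\sigma)$. So $\mathbf M$ is consistent.

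For (b), suppose also that $(P,S)\sqsubseteq\mathrm{data}(\sigma)$. The rung $q$ held then has rank $\rho_n$. It is never replaced on an extension fitting $L_n$, and (L3) forces $H_q=L_n$. Every text for $L_n\oplus L'$ with $S\subseteq L'\subseteq\overline{L_n}$ has such an initial segment $\sigma$. ■

We first apply the lemma to a finite family, using a biased vote in the manner of [11].

**Proposition 10** *For every $k\ge0$, a family of $n$ recursive languages can be $\mathbf{NegO}^k\mathbf{TxtEx}$-identified with fewer than $(k+1)(n^{1/(k+1)}+1)$ mind changes.*

PROOF. Let $\ell=\lfloor n^{1/(k+1)}\rfloor+1$, and let $\mathrm{cnt}(P,S)$ be the number of languages in the family that $(P,S)$ fits. A rung is a tuple $(j,c,P,S)$ with $0\le j\le k$, $0\le c<\ell$, $\mathrm{card}(S)\le j$ and
$$\mathrm{cnt}(P,S)<(\ell-c)\ell^{k-j}.$$
Its sample is $(P,S)$, its rank is $j\ell+c<(k+1)\ell$, and its set is
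$$H=\{y\mid \mathrm{cnt}(P,S\cup\{y\})<\ell^{k-j}\}.$$

The tuple $(0,0,\emptyset,\emptyset)$ is a rung, and (L2) is immediate. Suppose a rung fits a member $L$. If $y\in L-H$, adding $y$ to $P$ lowers the count by at least $\ell^{k-j}$. Hence $c+1<\ell$ and $(j,c+1,P\cup\{y\},S)$ is a rung. If $y\in H-L$, then $1\le\mathrm{cnt}(P,S\cup\{y\})<\ell^{k-j}$. Hence $j<k$ and $(j+1,0,P,S\cup\{y\})$ is a rung. This proves (L3), and Lemma 9 applies. ■

For an infinite family one could run such votes one after another, on longer and longer initial parts. The core would then have to hold both the evidence that the last vote failed and the evidence for the current one.

We instead let the votes overlap. Vote $u$ concerns the indices below $2^u$. It starts after negative step $s(u)$ and is exhausted by negative step $u$. The conjecture is the *intersection* of the conjectures of the votes in progress, so one negative counterexample advances all of them.

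**Theorem 11** *For every indexed family and every schedule, there is a consistent machine $\mathbf M$ such that the following hold whenever $n<2^b$.*

*(a) $\mathbf M$ has a core $S$ on $L_n$ of size at most $\max_{t<b}(t-s(t))$.*

*(b) $\mathbf M$ makes fewer than $G(b)$ mind changes on every text fitting $L_n$.*

*(c) $\mathbf M$ has a characteristic sample $(P,S)$ on $L_n$ with $\mathrm{card}(P)<G(b)$.*

PROOF. Let $\mathrm{cnt}_u(P,X)$ be the number of $i$ with $1\le i<2^u$ such that $(P,X)$ fits $L_i$. For every $y$,
$$\mathrm{cnt}_u(P,X)=\mathrm{cnt}_u(P\cup\{y\},X)+\mathrm{cnt}_u(P,X\cup\{y\}). \tag{3}$$

A rung $q$ consists of a time $t$, a window at time $t$, a finite set $P$, and integer counters $c_u$ with $0\le c_u<\ell_u$ for $u\in A_t$. Its sample is $(P,X_t)$ and its rank is
$$\rho(q)=G(t)+\sum_{u\in A_t}c_u .$$
It must satisfy three conditions.

(i) $\mathrm{cnt}_t(P,X_t)=0$.

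(ii) $\mathrm{cnt}_u(P,X_u)<(\ell_u-c_u)\,\ell_u^{\,u-t-1}$ for all $u\in A_t$.

(iii) $\mathrm{card}(P)\le\rho(q)$.

Its set, which is decidable uniformly in $q$, is
$$H_q=\{y\mid(\forall u\in A_t)\ [\mathrm{cnt}_u(P,X_u\cup\{y\})<\ell_u^{\,u-t-1}]\}.$$

Since $A_t\ne\emptyset$, we have $G(t)\le\rho(q)<G(t+1)$. If $q$ fits $L_n$, then (i) implies $n\ge2^t$. Therefore
$$q\text{ fits }L_n\text{ and }n<2^b\quad\Longrightarrow\quad t<b\ \text{ and }\ \rho(q)<G(b). \tag{4}$$

For (L1), take $t=0$, the empty window, $P=\emptyset$, and all counters zero. Conditions (i) and (iii) are trivial. For $u\in A_0$ we have $k_u=u$, so (ii) follows from (1).

For (L2), search for an $n$ such that the given sample fits $L_n$. By (4), this bounds the time of every rung whose sample it contains. Finitely many candidates remain, and (i)–(iii) are decidable.

For (L3), let $q$ fit $L_n$. There are two cases.

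*Case 1:* $y\in L_n-H_q$.

Choose $u\in A_t$ with $\mathrm{cnt}_u(P,X_u\cup\{y\})\ge\ell_u^{\,u-t-1}$. By (3) and (ii),
$$0\le\mathrm{cnt}_u(P\cup\{y\},X_u)<(\ell_u-c_u-1)\,\ell_u^{\,u-t-1}.$$
In particular $c_u+1<\ell_u$. Add $y$ to $P$ and increase $c_u$ by one. The display gives (ii) for $u$. Condition (i) and the other instances of (ii) persist, because counts cannot increase when $P$ grows. The rank rises by one, so (iii) persists.

*Case 2:* $y\in H_q-L_n$.

Advance the window by $y$, keep $P$, and set all counters at time $t+1$ to zero. The new rank is $G(t+1)>\rho(q)$, so (iii) persists.

The definition of $H_q$ at $u=t+1$ gives $\mathrm{cnt}_{t+1}(P,X_{t+1}\cup\{y\})<1$. This is the new condition (i).

For $u\in A_{t+1}$, the new condition (ii) asks that the count be below $\ell_u^{\,u-t-1}$. If $u\in A_t$, this holds because $y\in H_q$. Otherwise $k_u=u-t-1$, and it holds by (1).

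In both cases the new sample uses only old examples and $y$ with its correct label. So we have a ladder. By (4), Lemma 9 applies and gives (b). A rung of largest rank fitting $L_n$ has time $t<b$, at most $t-s(t)$ negative examples, and, by (iii), fewer than $G(b)$ positive examples. This gives (a) and (c). ■

Our main theorem is the case of a window of constant length.

**Theorem 12** *For every indexed family and every $k\ge1$, there is a consistent machine $\mathbf M$ such that the following hold for all $n$.*

*(a) $\mathbf M$ $\mathbf{NegO}^k\mathbf{TxtEx}$-identifies $L_n$.*

*(b) $\mathbf M$ makes fewer than $8k^2n^{1/k}$ mind changes on every text fitting $L_n$.*

*(c) $\mathbf M$ has a characteristic sample on $L_n$ with at most $k$ negative and fewer than $8k^2n^{1/k}$ positive examples.*

PROOF. Use $s(u)=\max(0,u-k)$ and $b=\lfloor\log n\rfloor+1$. Then $k_u=\min(u,k)$ and $\ell_u\le2\cdot2^{u/k}$. Also, $s(u)<b$ just when $u\le b+k-1$. By (2) and the inequality $1-2^{-1/k}\ge1/(2k)$,
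$$G(b)\le2k\sum_{u=1}^{b+k-1}2^{u/k}\le4k^2\,2^{(b+k-1)/k}\le8k^2n^{1/k}.$$
Now apply Theorem 11. ■

The bound in (b) holds however late the core arrives. The conjectures are finite Boolean combinations of members of the family, and need not themselves be members. The machine uses the family only through membership tests. Given an oracle for these tests, and such combinations as conjectures, the theorem holds for every countable class.

## 4 Learning from Random Positive Examples

### 4.1 Definitions

We now measure speed by the number of ordinary, unselected positive examples. The learner must cover most of the language without including any non-member. This is the one-sided error requirement studied in [19], and more recently with membership queries in [10]. It is closely related to generation without hallucination [15].

**Definition 13** A *sample learner* $\mathbf A$ maps a sequence $\xi=(\xi_1,\dots,\xi_m)$ of positive examples and a finite set $E$ of negative examples to a set $\mathbf A(\xi,E)$. It is *algorithmic* if it computes a decision procedure for this set whenever its input fits a member of the family. Given $L$ and $S\subseteq\overline L$, a finite set $E$ is *admissible* if $S\subseteq E\subseteq\overline L$.

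In this section the chosen set $S$ may depend on the distribution and on $m$, but it is fixed before the examples are drawn. Remark 20 shows that dependence on the distribution is unavoidable.

### 4.2 Results

**Theorem 14** *For every indexed family and all integers $k,d\ge1$, there is an algorithmic sample learner $\mathbf A$ with the following property. For all $n,m\ge1$ and every distribution $\mu$ on $L_n$, there is a set $S\subseteq\overline{L_n}$ of size at most $k$ such that, with probability at least $1-2^{-d}$ over $\xi\sim\mu^m$, every admissible $E$ satisfies*
$$\mathbf A(\xi,E)\subseteq L_n\quad\text{and}\quad \mu(L_n-\mathbf A(\xi,E))\le\frac{16k(k+1)^2\,n^{1/k}\,(2\log n+2k+d+1)}{m}.$$

PROOF. Use the schedule and the number $b$ from the proof of Theorem 12. Let $p_i=\mu(\overline{L_i})$, and let $\hat p_i$ be the fraction of the entries of $\xi$ outside $L_i$.

The Chernoff–Hoeffding bound [13, Theorem 1] gives $\Pr[\hat p_i\ge\alpha]\le\exp(-m\,\mathrm{KL}(\alpha\|p_i))$ for $\alpha\ge p_i$, and the same bound on $\Pr[\hat p_i\le\alpha]$ for $\alpha\le p_i$. Here KL is binary relative entropy in natural units. The standard inequality $\mathrm{KL}(\alpha\|p)\ge(\sqrt\alpha-\sqrt p)^2$ then gives
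$$\Pr\big[\,|\sqrt{\hat p_i}-\sqrt{p_i}|>\varepsilon\,\big]\le2\exp(-m\varepsilon^2).$$

Put $\varepsilon_u=\sqrt{(2u+d+1)/m}$. Outside an event of probability at most
$$\sum_{u\ge1}2^{u+1}2^{-(2u+d+1)}=2^{-d},$$
we have $|\sqrt{\hat p_i}-\sqrt{p_i}|\le\varepsilon_u$ for all $u\ge1$ and $1\le i<2^u$. Assume this from now on. For $h\ge0$ define
$$U(u,h)=\{i\mid 1\le i<2^u,\ \sqrt{p_i}\le(2h+2)\varepsilon_u\},$$
$$\hat U(u,h)=\{i\mid 1\le i<2^u,\ \sqrt{\hat p_i}\le(2h+1)\varepsilon_u\}.$$
Then
$$\hat U(u,h)\subseteq U(u,h)\subseteq\hat U(u,h+1). \tag{5}$$

For a set $Y$ of indices, write $Y[X]=\{i\in Y\mid L_i\cap X=\emptyset\}$. Call a window at time $t$ *$U$-good* if
$$\mathrm{card}\big(U(u,u-t)[X_u]\big)<\ell_u^{\,u-t}\qquad\text{for all }u\ge1\text{ with }s(u)\le t\le u.$$
Define *$\hat U$-good* in the same way.

By (1), the empty window at time 0 is good in both senses. Since $p_n=\hat p_n=0$, the instance $u=t$ shows that a window that is good in either sense, and has entries in $\overline{L_n}$, has time less than $b$.

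Choose a $U$-good window with entries in $\overline{L_n}$ whose time $t^*$ is as large as possible. Let $S$ be its set of entries. This choice does not depend on $\xi$.

The learner chooses a $\hat U$-good window with entries in $E$ whose time $t$ is as large as possible. It can bound this search by first finding any language that its input fits. It outputs
$$H=\{y\mid(\forall u\in A_t)\ [\mathrm{card}(\hat U(u,u-t)[X_u\cup\{y\}])<\ell_u^{\,u-t-1}]\}.$$

We first show that $H\subseteq L_n$. By (5), the window defining $S$ is $\hat U$-good, so $t\ge t^*$. Suppose $y\in H-L_n$, and advance the learner's window by $y$. The resulting window is $U$-good. For $u\in A_t$, this follows from $y\in H$ and $U(u,u-t-1)\subseteq\hat U(u,u-t)$. For $s(u)=t+1$, it follows from (1). This window has entries in $\overline{L_n}$ and time $t+1>t^*$, a contradiction.

It remains to bound the omitted mass. Fix $u\in A_t$ and let $Y=\hat U(u,u-t)[X_u]$. Then $\mathrm{card}(Y)<\ell_u^{\,u-t}$. By (5) and $u-t\le k$, each $i\in Y$ has $p_i\le4(k+1)^2\varepsilon_u^2$.

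For $y\sim\mu$, the expectation of $\mathrm{card}(Y[\{y\}])$ is $\sum_{i\in Y}p_i$. By Markov's inequality, $y$ violates the condition for $u$ in the definition of $H$ with probability at most $4(k+1)^2\ell_u\varepsilon_u^2$. Since $u\le b+k-1$, we have
$$\ell_u\le4n^{1/k}\qquad\text{and}\qquad m\varepsilon_u^2\le2\log n+2k+d+1.$$
Summing over the $k$ members of $A_t$ completes the proof. ■

## 5 Lower Bounds for the Regular Languages

The results of this section hold for arbitrary learners, computable or not.

### 5.1 Definitions

Let $\lambda$ denote the empty word. The *blocks* $B_j=1^j0\{0,1\}^*$, for $j\ge0$, are pairwise disjoint.

**Definition 15** Let $k,r\ge1$ and $a=2^r$. For $0\le z<a$, the *cell* $C(j,z)$ consists of the words $1^j0w$ such that the first $r$ bits of $w000\cdots$ represent $z$ in binary. For $v=(v_0,\dots,v_k)\in\{0,\dots,a-1\}^{k+1}$, put
$$I_v=\bigcup_{j\le k}\ \bigcup_{z\le v_j}C(j,z),\qquad O_v=\{\lambda\}\cup\bigcup_{j\le k}\ \bigcup_{z\ne v_j}C(j,z).$$
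A *$(k,r)$-top* is a language $I_v\cup B_j$ or $O_v\cup B_j$ with $j\le k$.

The cells partition each block into $a$ infinite sets, and all these languages are regular. A top formed with $B_j$ does not depend on $v_j$. So the $(k,r)$-tops form a list of length at most $2(k+1)a^k$.

We fix one indexed family $R_1,R_2,\dots$ consisting of all the regular languages. The odd positions run through all regular expressions. For $k,h\ge1$, position $2^k(2h-1)$ holds entry $h$ of the concatenated lists of $(k,r)$-tops for $r=1,2,\dots$.

A $(k,r)$-top occurs with $h\le4(k+1)a^k$, and hence at a position at most $2^{k+3}(k+1)a^k\le(32a)^k$. For $n\ge64^k$, take the largest $a=2^r$ with $32a\le n^{1/k}$. Then
$$\text{all }(k,r)\text{-tops occur among }R_1,\dots,R_n,\qquad \frac a{k+1}\ge\beta_k(n):=\frac{n^{1/k}}{64(k+1)}. \tag{6}$$

### 5.2 Results

**Lemma 16** *Let $a\ge1$, and assign a set $S_v$ of at most $k$ words to each $v\in\{0,\dots,a-1\}^{k+1}$. There are $j\le k$ and a set $\Lambda$ of at least $a/(k+1)$ vectors, all agreeing outside coordinate $j$, such that $S_v\cap B_j=\emptyset$ for every $v\in\Lambda$.*

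PROOF. Each $S_v$ misses one of the $k+1$ blocks, say $B_j$. Assign to $v$ the number $j$ together with the coordinates of $v$ other than $v_j$. This distributes $a^{k+1}$ vectors among $(k+1)a^k$ classes. Take a largest class. ■

**Lemma 17** *Let $k,r,a$ be as in Definition 15.*

*(a) If $\mathbf M$ $\mathbf{NegO}^k\mathbf{TxtEx}$-identifies every $I_v$, then for some top $J=I_v\cup B_j$ it makes at least $a/(k+1)-1$ mind changes on a text for $J\oplus\overline J$.*

*(b) If $\mathbf M$ $\mathbf{NegO}^k\mathbf{TxtEx}$-identifies every $O_v$, then for some top $J$ every characteristic sample for $\mathbf M$ on $J$ has at least $a/(k+1)$ positive examples.*

PROOF. (a) Apply Lemma 16 to cores $S_v$ of the languages $I_v$. The top $J=I_v\cup B_j$ is the same for all $v\in\Lambda$, and $S_v\subseteq\overline J\subseteq\overline{I_v}$. List these languages $I_v$ in increasing order, as $J_1\subset\dots\subset J_p\subseteq J$.

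Start with the empty sequence $\sigma_0$. Given $\sigma_{h-1}$, extend it to a text for $J_h\oplus\overline J$. This text contains a core for $J_h$. So it has an initial segment $\sigma_h$, extending $\sigma_{h-1}$, on which $\mathbf M$ outputs a grammar for $J_h$. Finally, extend $\sigma_p$ to a text for $J\oplus\overline J$. On this text $\mathbf M$ outputs at least $p\ge a/(k+1)$ different grammars.

(b) Apply Lemma 16 to cores of the languages $O_v$, and let $J=O_v\cup B_j$ for $v\in\Lambda$. Let $(P,S)$ be characteristic for $\mathbf M$ on $J$.

Suppose $P\subseteq O_v$ for some $v\in\Lambda$. A text for $O_v\oplus\overline J$ fits $J$ and eventually contains $(P,S)$. So $\mathbf M$ eventually outputs only grammars for $J$ on it. But this text contains a core for $O_v\ne J$, a contradiction. Hence $P$ meets each of the disjoint cells $J-O_v=C(j,v_j)$, for $v\in\Lambda$. ■

The $a^{k+1}$ languages $I_v$ include their own tops. So part (a) shows that the exponent $1/(k+1)$ in Proposition 10 is optimal for $k\ge1$. By the next theorem, passing from finite to infinite families costs exactly one negative example in the exponent.

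**Theorem 18** *Suppose $\mathbf M$ $\mathbf{NegO}^k\mathbf{TxtEx}$-identifies the regular languages, where $k\ge1$. For every $n\ge64^k$, the following hold.*

*(a) For some $i\le n$, $\mathbf M$ makes at least $\beta_k(n)-1$ mind changes on a text for $R_i\oplus\overline{R_i}$.*

*(b) For some $i\le n$, every characteristic sample for $\mathbf M$ on $R_i$ has at least $\beta_k(n)$ positive examples.*

PROOF. Combine Lemma 17 with (6). ■

Distinct languages $I_v$ differ on infinitely many words, so (a) also holds when finitely many anomalies are allowed in the final grammar.

The text in (a) contains *all* the negative information. This qualifies McNeill's hypothesis within the present model. The worst-case speed is set by the amount of correction the learner relies on. A machine that succeeds with $k$ negative examples remains subject to the rate $n^{1/k}$, however many it actually receives.

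Theorem 14 is also optimal, up to the logarithm and factors depending on $k$ and $d$.

**Theorem 19** *Let $k\ge1$, $n\ge64^k$ and $m\ge(k+1)n^{1/k}$, and let $\mathbf A$ be a sample learner. Suppose each regular $L$ and each distribution $\mu$ on $L$ have a set $S(L,\mu)\subseteq\overline L$ of size at most $k$ such that, for every admissible $E$,*
$$\Pr_{\xi\sim\mu^m}[\mathbf A(\xi,E)\subseteq L]\ge1/2 .$$
*Then there are $i\le n$, a distribution $\mu$ on $R_i$, and an admissible $E$ such that, with probability at least $1/7$,*
$$\mu(R_i-\mathbf A(\xi,E))\ge\frac{\beta_k(n)}{16m}.$$

PROOF. Take $a$ as in (6), so that $(k+1)a\le m$, and choose a representative word in each cell. Let $\mu_v$ give mass $1/(2m-1)$ to each representative in $O_v$, and the remaining mass to $\lambda$.

Apply Lemma 16 to the sets $S(O_v,\mu_v)$, and let $J=O_v\cup B_j$ for $v\in\Lambda$. Let $\mu$ give mass $1/(2m)$ to each representative in $J$, and the remaining mass to $\lambda$. Put
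$$E=S(J,\mu)\cup\bigcup_{v\in\Lambda}S(O_v,\mu_v).$$
Then $E\subseteq\overline J$, so $E$ is admissible for $(J,\mu)$ and for every $(O_v,\mu_v)$ with $v\in\Lambda$.

Fix $v\in\Lambda$, and let $w_v$ represent $C(j,v_j)$. With probability at least $1/2$, a sample $\xi\sim\mu^m$ avoids $w_v$. Conditional on this, $\xi$ has distribution $\mu_v^m$. Since $w_v\notin O_v$, it follows that $\Pr[w_v\notin\mathbf A(\xi,E)]\ge1/4$.

Let $p=\mathrm{card}(\Lambda)$. The number of omitted words $w_v$ is at most $p$ and has expectation at least $p/4$. It is therefore at least $p/8$ with probability at least $1/7$. Each such word has mass $1/(2m)$, and (6) completes the proof. ■

**Remark 20** Suppose that the sets $S(L,\mu)$ in Theorem 19 do not depend on $\mu$, and write them as $S(L)$. Then, whatever $m$ is, the expected omitted mass is at least $1/4$ for some distribution on one of $B_0,\dots,B_k$ and some admissible $E$.

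To see this, put $a=2m(k+1)$. In each $B_j$, $j\le k$, choose distinct words $w_{j,0},\dots,w_{j,a-1}$ outside $S(B_0)\cup\dots\cup S(B_k)$. Let $F_v=\{w_{j,z}\mid j\le k,\ z\ne v_j\}$, and apply Lemma 16 to the sets $S(F_v)$. The set $E=S(B_j)\cup\bigcup_{v\in\Lambda}S(F_v)$ is admissible for $B_j$ and for each $F_v$ with $v\in\Lambda$.

Let $\mu$ be uniform on the at least $2m$ words $w_{j,v_j}$ with $v\in\Lambda$. Each of these words is absent from $\xi$ with probability at least $1/2$. Conditional on its absence, $\xi$ consists of independent draws from a distribution on $F_v$. So each is omitted with probability at least $1/4$.

## 6 Speed in Terms of Grammar Size

The *size* of a regular language is the length of its shortest regular expression. In the next result, mind changes are counted in the worst case over languages $L$ of size at most $b$ and over texts containing all of $L$ and its core.

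**Theorem 21**

*(a) For fixed $k\ge1$, the optimal number of mind changes for $\mathbf{NegO}^k\mathbf{TxtEx}$-identification of the regular languages is $2^{\Theta(b/k)}$ as $b\to\infty$. The implied constants are independent of $k$.*

*(b) Some machine identifies the regular languages with cores of size $O(b/\log b)$ and $O(b^3)$ mind changes. Every machine that identifies them with $b^{O(1)}$ mind changes needs cores of size $\Omega(b/\log b)$.*

PROOF. Enumerate the regular expressions by length. A language of size at most $b$ then has index $2^{O(b)}$, and Theorem 12 gives the upper bound in (a).

For the upper bound in (b), let $s(0)=0$ and $s(u)=u-\lceil u/\log(u+1)\rceil$ for $u\ge1$. The subtracted term lies between $1$ and $u$, and rises by at most one at each step. Also $s(u)\ge u/2-1$. So $s$ is a schedule, and $\ell_u\le u+1$. By (2), $G(b)=O(b^3)$. Now apply Theorem 11.

For the lower bounds, define expressions $D(z)$ for binary words $z$ by
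$$D(\lambda)=(0+1)^*,\qquad D(0z)=\lambda+0D(z),\qquad D(1z)=\lambda+0(0+1)^*+1D(z).$$
By induction, $D(z)$ has length $O(|z|+1)$ and denotes the words $w$ for which the first $|z|$ bits of $w000\cdots$ are lexicographically at most $z$. Writing each $v_j$ with $r$ bits, we have
$$I_v=0D(v_0)+1\big(0D(v_1)+1(\cdots+1\,0D(v_k))\big).$$
Thus every $I_v$ has size at most $c_0(k+1)r$, for an absolute constant $c_0\ge1$.

Suppose a machine has cores of size at most $k$, with $k\ge1$, on all languages of size at most $b$. Put $r=\lfloor b/(c_0(k+1))\rfloor$. If $r\ge1$, Lemma 17(a) forces at least $2^r/(k+1)-1$ mind changes on one of these languages. This proves the lower bound in (a).

If the number of mind changes is $b^{O(1)}$ and $r\ge1$, then $k+1\le b$, and so $r=O(\log b)$. Hence, whether or not $r\ge1$, we have $b/(c_0(k+1))<r+1=O(\log b)$. Therefore $k=\Omega(b/\log b)$. ■

## 7 Open Problems

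(a) The optimal coefficient of $n^{1/k}$ lies between $\Omega(1/k)$ and $O(k^2)$. What is its order?

(b) Can the factor $\log n$ be removed from Theorem 14? Can one set of $k$ negative examples serve for all $m$?

(c) Our machines search exhaustively for a highest rung, and we have not bounded their running time. For which natural families can a consistent machine attain Theorem 12 with update time polynomial in the data and the size of the target grammar?
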